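# The worst-case complexity of limited-memory BFGS on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-memory BFGS (L-BFGS) is a standard solver for empirical risk minimization, but its worst-case dependence on the condition number $\kappa$ has remained unknown. We analyze the unmodified algorithm with memory $m$ and the usual initial scaling. With Wolfe or exact line searches, $O(m\kappa^{3/2}\log(1/\epsilon))$ iterations suffice. Our main result is that the exponent $3/2$ cannot be lowered. For every sufficiently large fixed $m$, we construct smooth strongly convex functions that require $\Omega(\kappa^{3/2-C/\sqrt m}\log(1/\epsilon))$ iterations, although every step is exact and satisfies the strong Wolfe conditions. Steepest descent and full BFGS have exponent $1$ under the Wolfe conditions.

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. We consider the problem

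$$f^*=\min_{x\in\mathbb R^d}f(x).\tag{1}$$

Examples include regularized logistic regression and the training of conditional random fields.

*Steepest descent* solves (1) to relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. *Quasi-Newton* methods seek to improve on it by estimating curvature from gradient differences. The global convergence of BFGS is classical [4, 5], and explicit rates are now available [6–9]. In particular, suitably initialized BFGS with Wolfe steps retains the guarantee of steepest descent [7, 9]. Large problems are instead solved by L-BFGS [1, 2], which stores $m$ curvature pairs and rescales its initial matrix at every iteration.

Much less is known about L-BFGS [10]. Liu and Nocedal [2] prove linear convergence by bounding the eigenvalues of every matrix that the algorithm can form. Such bounds are exponential in the memory [11, 12], and recent analyses add safeguards to the algorithm [13]. Known failures concern nonconvex [14, 15] or nonsmooth [16, 17] functions. The closest lower bounds for (1) are those of Das Gupta et al. [18]. They compute a few worst-case steps of the Polak–Ribière method, which is L-BFGS with $m=1$ and exact line search. These results leave open which power of $\kappa$ governs L-BFGS.

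Our contributions are the following. (i) We prove a lower bound with exponent $3/2-C/\sqrt m$. (ii) We complement it with a short proof of an upper bound with exponent $3/2$. Thus $3/2$ is the smallest exponent valid for all memory sizes, for both Wolfe and exact line searches. (iii) We deduce that no rate faster than $k^{-2/3}$ holds on smooth convex functions for all memory sizes.

Following the approach of [14] and [19], we design the iterates first and interpolate a function afterwards. The construction has two specific features. (i) It alternates blocks of high and low curvature, so that the initial scaling keeps recreating long search directions. (ii) It spreads the cost of concealing the gradient over a whole block, which lets the exponent approach $3/2$.

Section 2 describes the algorithm, and Section 3 presents the results. The proofs are in the appendices.

## 2 The limited-memory BFGS algorithm

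### 2.1 Line searches, steepest descent and BFGS

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

**Line searches:** Given $0<c_1<c_2<1$, a step satisfies the *Wolfe conditions* if

$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,s_k\rangle,\qquad \langle g_{k+1},s_k\rangle\ge c_2\langle g_k,s_k\rangle .$$

The *strong* conditions also require $|\langle g_{k+1},s_k\rangle|\le c_2|\langle g_k,s_k\rangle|$. A step is *exact* if $\langle g_{k+1},s_k\rangle=0$.

**Steepest descent and BFGS:** With Wolfe steps, steepest descent reduces $f(x_k)-f^*$ at the rate $(1-2c_1(1-c_2)/\kappa)^k$. So does BFGS with initial Hessian approximation $LI$ [7, Corollary 4.2].

### 2.2 L-BFGS

**Algorithm 1** ([3, Section 7.2]). Given $x_0$, $m\ge1$ and $\gamma_0>0$, repeat for $k=0,1,\ldots$ while $g_k\ne0$:

1. If $k\ge1$, set $\gamma_k=\langle s_{k-1},y_{k-1}\rangle/\|y_{k-1}\|^2$.
2. Obtain $H_k$ from $\gamma_kI$ by applying, for $j=\max(0,k-m),\ldots,k-1$,
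$$H\leftarrow V_j^\top HV_j+\frac{s_js_j^\top}{\langle s_j,y_j\rangle},\qquad V_j=I-\frac{y_js_j^\top}{\langle s_j,y_j\rangle}.\tag{2}$$
3. Find $x_{k+1}$ by a line search along $-H_kg_k$.

## 3 Convergence analysis

**Assumption 1.** The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.

**Essential inequalities.** Assumption 1 gives $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$ and

$$\lambda_k:=\|y_k\|^2/\langle s_k,y_k\rangle\in[\mu,L].$$

Conversely, consider finitely many triples $(x_i,g_i,f_i)$. By [19, Theorem 4], they are the points, gradients and values of a function satisfying Assumption 1 if and only if, for all $i,j$,

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2-2\kappa^{-1}\langle g_i-g_j,x_i-x_j\rangle}{2(1-\kappa^{-1})}.\tag{3}$$

We first state the upper bound.

**Theorem 3.1 (Global convergence rate).** Suppose Assumption 1 holds. Let $c=c_1(1-c_2)$ for Wolfe steps and $c=1/2$ for exact steps. Then Algorithm 1 satisfies

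$$f(x_k)-f^*\le\Big(1-\frac{c}{(m+1)\kappa^{3/2}}\Big)^k\big(f(x_0)-f^*\big).$$

We next present the main result.

**Theorem 3.2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $m\ge C$, $\kappa\ge\kappa_0(m)$ and $N\in\mathbb N$. There are a dimension $d$, a point $x_0$, and a function $f\in C^\infty(\mathbb R^d)$ satisfying Assumption 1 with $L/\mu=\kappa$, on which Algorithm 1 with exact line search satisfies

$$f(x_k)-f^*\ge\tfrac12\exp\big(-k\,\kappa^{-3/2+C/\sqrt m}\big)\big(f(x_0)-f^*\big),\qquad k\le N.$$

These steps satisfy the strong Wolfe conditions for every $c_1\le1/4$ and every $c_2$.

Let $e(m)$ be the infimum of the exponents $a$ for which $O_m(\kappa^a\log(1/\epsilon))$ iterations always suffice.

**Corollary 3.3 (Optimal exponent).** For exact steps, and for Wolfe steps with $c_1\le1/4$, every $m\ge C$ satisfies

$$\frac32-\frac C{\sqrt m}\le e(m)\le\frac32 .$$

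Finally, take $\kappa^{3/2-C/\sqrt m}=k$ in Theorem 3.2. The radius $R_0$ of the initial sublevel set about the minimizer satisfies $f(x_0)-f^*\ge\mu R_0^2/2$. This gives the following contrast with the $O(LR_0^2/k)$ rate of BFGS [9].

**Corollary 3.4 (Convex functions).** For every $\eta>0$, every $m\ge m_0(\eta)$ and all large $k$, some convex $L$-smooth function admits such a run with $f(x_k)-f^*\ge LR_0^2k^{-2/3-\eta}$.

**Outline of the construction.** Ignore small powers of $\kappa$, and take $L=1$ and $\theta=\kappa^{-1/2}$. We build an *episode* of about $1/\theta$ iterations in which the gradient has unit size and the total decrease is of unit size.

The iterates circle a square in a fixed low-curvature subspace. In each high-curvature block, a small multiple of the gradient enters one difference $y_j$. The rest of the block amplifies its coefficient until the whole gradient is attributed to directions of high curvature. The same block attaches new coordinates to the low-curvature directions. When $\gamma_k$ jumps to $\kappa$, these coordinates make the search directions long while the gradient remains concealed.

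Joining about $\kappa$ episodes reduces the optimality gap by only a constant factor.

## 4 Conclusions

We have shown that $3/2$ is the optimal exponent of $\kappa$ in a guarantee for L-BFGS that covers all memory sizes. The lower bound is asymptotic and uses high dimension. It concerns exact line search and the Wolfe conditions, rather than a particular bracketing routine. We have not determined $e(m)$ for each individual $m$, or whether the factor $m$ in Theorem 3.1 is necessary.

## A Proof of the global convergence rate (Theorem 3.1)

We extend the determinant argument of [4, 5] to account for discarded pairs. Let $B_k(\beta)$ be the inverse of $H_k$ with $\gamma_k$ replaced by $1/\beta$, and put $r_k(\beta)=\langle s_k,B_k(\beta)s_k\rangle/\langle s_k,y_k\rangle$.

**Lemma A.1.** For every $\beta>0$, $\prod_{j<k}r_j(\beta)(1+\lambda_j/\beta)\ge1$.

*Proof.* Appending pair $j$ divides $\det B_j(\beta)$ by $r_j(\beta)$ [5].

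Now suppose that $j$ is the oldest stored pair. Its update of $\beta I$ is at most $\beta I+y_jy_j^\top/\langle s_j,y_j\rangle$. The inverse of this bound differs from $I/\beta$ by rank one and is at least $(1+\lambda_j/\beta)^{-1}I/\beta$.

The remaining inverse updates have the form $H\mapsto P^\top HP+S$ with $S\succeq0$. This map preserves order, the ratio bound, and a difference of rank at most one. Hence deleting pair $j$ divides $\det B$ by at most $1+\lambda_j/\beta$.

Appending and eventually deleting all $k$ pairs takes $\beta I$ back to $\beta I$, which proves the claim. ∎

**Main proof.** Put $\beta=\sqrt{\mu L}$, $\omega_j=\max(\lambda_j/\beta,\beta/\lambda_j)\le\sqrt\kappa$ and $r_j=r_j(1/\gamma_j)$. We may take $\gamma_0=1/\beta$. By (2), $r_j\ge r_j(\beta)/\max(1,\beta/\lambda_{j-1})$ for $j\ge1$. Lemma A.1 therefore gives $\prod_{j<k}2\omega_jr_j\ge1$.

Both line searches satisfy

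$$f(x_j)-f(x_{j+1})\ge\frac{c\,\omega_j}{\sqrt\kappa}\frac{\langle g_j,s_j\rangle^2}{\langle s_j,y_j\rangle}=\frac{c\,\omega_jr_j}{\sqrt\kappa}\langle g_j,H_jg_j\rangle .$$

For Wolfe steps, this follows from the two conditions and $\omega_j\le\sqrt\kappa$. For exact steps, the decrease is at least $\max(\|y_j\|^2/2L,\mu\|s_j\|^2/2)$, and $\|s_j\|^2\ge\langle s_j,y_j\rangle/\lambda_j$.

Since $H_j^{-1}\preceq(m+1)LI$, the relative decreases have geometric mean at least $c/((m+1)\kappa^{3/2})$. Two applications of the arithmetic–geometric mean inequality finish the proof. ∎

## B Proof of the lower bound (Theorem 3.2)

### B.1 Preliminary lemmas

**Runs.** We prescribe gradients $g_k$ and *weights* $\delta_k>0$, and set

$$d_k=-H_kg_k/\langle g_k,H_kg_k\rangle,\qquad s_k=\delta_kd_k,\qquad \Sigma_{kl}=\sum_{k\le j<l}\delta_j.$$

These form a *run* if $\langle g_{k+1},d_k\rangle=0$. In a run, $V_k=I-y_kd_k^\top$ and $\gamma_{k+1}=\delta_k/\|y_k\|^2$.

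We call $\langle x,d\rangle$ the *value* of $x$ on $d$. A vector is *new* if it is orthogonal to everything constructed before it. Brackets $[\cdot]$ denote indicators.

Let $H_k^\infty$ be formed by (2) from all earlier pairs. With formal orthonormal vectors $\mathbf e_j$, define

$$q_kx=V_0\cdots V_{k-1}x,\qquad A_kx=\sum_{j<k}\sqrt{\delta_j}\,\langle V_{j+1}\cdots V_{k-1}x,d_j\rangle\,\mathbf e_j .$$

Then

$$\langle x,H_k^\infty z\rangle=\langle A_kx,A_kz\rangle+\gamma_k\langle q_kx,q_kz\rangle,\tag{B.1}$$

$$A_{k+1}x=A_kx+\langle x,d_k\rangle\big(\sqrt{\delta_k}\,\mathbf e_k-A_ky_k\big).\tag{B.2}$$

**Lemma B.1.** Let $k-j\le m$. The following hold with memory $m$ or with unlimited memory.

(a) If $V_j\cdots V_{k-1}g_k$ is orthogonal to the stored pairs preceding $j$, those pairs do not affect $d_k$.

(b) If $\langle g_l,d_i\rangle=0$ for $j\le i<l\le k$, then $\langle y_i,d_l\rangle=0$ for the same indices.

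*Proof.* Part (a) follows from (B.1). For (b), induction on $l$ gives $V_{i+1}\cdots V_{l-1}y_i=y_i$. Since $V_iy_i=0$, the only nonzero coordinate of $y_i$ is the $i$th. That coordinate of $g_l$ is zero. ∎

**Parameters.** Let $p$ be odd and larger than an absolute constant. Let $m\ge C_1p^2$, where $C_1$ is a large absolute constant. For a large real number $K$, put

$$\theta=K^{-2p},\qquad\Theta=\sqrt{K\theta},\qquad\Lambda=\Theta\sqrt\theta .$$

Constants in $O(\cdot)$ and $\asymp$ depend only on $p$ and $m$. In $K^C$, the exponent $C$ is absolute.

**Clipping.** Let $d_k^\infty$ be the direction given by $H_k^\infty$. Until Lemma B.4, we use in place of $d_k$ the point of the segment $[d_k^\infty,d_k]$ nearest to $d_k$ within distance $\theta^{20}$ of $d_k^\infty$. That lemma shows that this point is $d_k$ itself.

Clipping is continuous and preserves the normalization and Lemma B.1. It changes a value computed from (B.1) by at most $\theta^{20}\|x\|$. Below, these errors are accumulated over at most $1/\theta$ iterations and multiplied by at most $\theta^{-5}$. We omit them from the displayed estimates.

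### B.2 Start of an episode

Take orthonormal vectors $e_0,\ldots,e_{m+3}$. The *opening* is

$$g_0=e_0,\quad g_1=e_1,\quad g_2=e_1-e_0,\quad g_j=e_{j-1}\quad(3\le j\le m+4),$$

with $\delta_j=1$ for $j\le m+2$. A new gradient gives $d_k=d_{k-1}-g_k/\|g_k\|^2$. Also, $g_2=y_0$ gives $d_2=d_1-d_0$. Hence

$$d_0=-e_0,\qquad d_1=-e_0-e_1,\qquad d_j=-e_1-\cdots-e_{j-1}\quad(j\ge2).$$

We next perform $2p+1$ rounds. At the start of a round, let $g_{i+1}$ be the last gradient, and set

$$\delta_i=K^{-2},\qquad F_0=Ky_i,\qquad\omega=d_{i+1}-d_i/K .$$

In round $j$, take a new vector $h$ of norm $K^{-j}$, and put

$$g_{i+2}=F_0+h,\qquad\delta_{i+1}=\|y_{i+1}\|^2/\|h\|^2,\qquad g_{i+3}=(F_0-h)/(1-1/K).$$

The matrix formed from pairs $i,i+1$ with scaling $\gamma$ maps $F_0$ to $-\omega$ and $h$ to $\gamma(h-\|h\|^2d_{i+1})$. Lemma B.1 gives

$$d_{i+2}=\tfrac12(\omega+d_{i+1}-h/\|h\|^2),\qquad d_{i+3}=(1-1/K)\omega+d_{i+2}/K.$$

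Both steps are exact. The next $\omega$ is $(1-1/K)\omega$, and the next $F_0$ is $g_{i+3}-2Kh$.

After the last round, define $i,\delta_i,F_0,\omega$ in the same way. Then $\|F_0-g_{i+1}\|=2\theta$. In a new subspace, choose $h_2,\ldots,h_{p+1}$ with

$$\langle h_j,h_l\rangle=\theta^2(p[j=l]-1).$$

Continue with the gradients $F_0+h_2,\ldots,F_0+h_p$, choosing the weights so that $\gamma=\theta^{-2}$. The vectors $F_0+h_j$ are mutually orthogonal for the form (B.1) at time $i+2$. Thus the directions, starting with $w_1=d_{i+1}$, are

$$w_j=\frac{j-1}p\,\omega+\frac{p-j+1}p\,w_1-\frac1{p\theta^2}\sum_{l=2}^jh_l,\qquad 1\le j\le p .$$

Induction using these formulas shows the following.

> **(B.3)** Every gradient so far has nonnegative values on earlier directions. Except for $g_0$, each has value $-1+O(1/K)$ on $\omega$, on its own direction, and on all later directions so far.

Let $G=F_0+h_p$ and $F=F_0+h_{p+1}$. Let $b_1,\ldots,b_{p-1}$ be the last $p-1$ gradient differences, and put $b_p=F-G$. We fix $\mathcal S=\operatorname{span}(b_1,\ldots,b_p)$. A bar denotes orthogonal projection onto $\mathcal S$.

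### B.3 Essential proposition

A *sweep* consists of $p$ consecutive iterations with directions $w_1,\ldots,w_p$ and last gradient $G$, together with a basis $b_1,\ldots,b_p$ of $\mathcal S$. For $j<p$, the gradient difference of iteration $j$ is $b_j$, and its weight is $\asymp\|b_j\|^2/\theta^2$. With $F=G+b_p$, we require

$$\langle b_i,w_j\rangle=[i=j],\qquad\langle F,w_j\rangle=0,\qquad\|b_j\|\|\bar w_j\|=O(1),$$

$$\|b_p\|=O(\theta),\qquad\|AF\|\asymp1,\qquad\|qF\|\le2\Lambda .$$

Here $A$ and $q$ are taken at the last iteration. The step along $w_1$ is the *leading step*. Section B.2 ends with a sweep, numbered $0$. In every sweep, $F$ will have the same projection onto $\operatorname{span}(e_j)$, of norm at least one.

Put

$$\mathcal S_0=\operatorname{span}(b_1,\ldots,b_{p-1}),\qquad\mathcal G_0=\mathcal S_0+\mathbb RF,\qquad\mathcal G=\mathcal S+\mathbb RF.$$

On $\mathcal G_0$, use the norm $|x|=\|Ax\|$. In this norm $F$ is orthogonal to $\mathcal S_0$. On $\mathcal S_0$, we have $q=0$ and $|s|\asymp\|s\|/\theta$.

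Every vector has a unique decomposition

$$x=aG+s+x^\circ,\qquad s\in\mathcal S,\quad\langle x^\circ,w_j\rangle=0\ \ (j\le p),\quad\langle Ax^\circ,AF\rangle=0 .$$

Its *state* is $(a,s,\pi)$, where $\pi=\langle qx^\circ,qF\rangle/\Lambda^2$. At sweep $0$, we have $a=-\langle x,\omega\rangle$.

**Proposition B.2 (One period).** Given a sweep, choose

- a sign $\varsigma\in\{-1,1\}$ and a nonzero $\xi\in\mathcal S_0$;
- $b^*\in b_p+\mathcal S_0$ with $|b^*-b_p|\le K^{-2}$ and $\|b^*\|=O(\|b_p\|)$;
- a basis $c_2,\ldots,c_p$ of $\mathcal S_0$ whose singular values are $\asymp\theta^{3/2}$.

Using a new $p$-dimensional space $\mathcal U$, the run can be continued with directions $d_0=w_p,d_1,\ldots,d_{p-1}$ and then a new sweep, marked by primes, with $w_1'=d_p$. All these steps have weight $\theta$, except the leading step, which may have any weight $\asymp\|b_1'\|^2/\theta^2$. Moreover:

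**(a)** The vector $b_1'$ is the multiple $(1+O(1/K))pK$ of $b^*$, and

$$\bar w_1'=\frac{1+O(1/K)}{pK}\,\bar w_p+O\Big(\frac1{K\theta}\Big),\qquad b_j'=c_j+O(\sqrt\theta)\,b^*+O(\theta^{3/2}/K)\quad(j\ge2).$$

**(b)** For $0\le j\le l\le p$, the gradient at step $j$ has value $-1+O(\sqrt\theta)$ on $d_l$. The values of $b_p$, of $s\in\mathcal S_0$, and of $x^\circ\perp\mathcal U$ on $d_l$ are $O(1)$, $O(|s|)$ and $O(\theta|\pi|)$.

**(c)** Rescale $\xi$ suitably, so that $|\xi|\asymp1$. Each added gradient, and also $F'$, has nonnegative values on the preceding directions from $d_0$ onwards. It has the form

$$(1+O(\sqrt\theta))G+W(\xi+\xi_1)+O(W)b_p+U,$$

where $1\le W=O(K^2)$, $\xi_1\in\mathcal S_0$, $|\xi_1|=O(1/K)$, $U\in\mathcal U$ and $\|U\|=O(K^2\Theta)$. For $G'$, the coefficient of $G$ is exactly one and $W\asymp K^2$.

**(d)** The state of a vector orthogonal to $\mathcal U$ changes by

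$$\begin{aligned}a'&=(1-\varsigma\sqrt\theta)a+O(\sqrt\theta/K)(|a|+|\pi|),\\ s'&=s-ab_1'+O(\theta^{3/2})(|a|+|\pi|),\\ \pi'&=O(1/K)(|a|+|\pi|).\end{aligned}$$

The gradient differences of steps $0,\ldots,p-1$ have new state $(O(\theta^{1/2}),O(\theta^{3/2}),O(1/K))$. A unit vector of $\mathcal U$ has values $O(\Theta)$ on the $d_l$ and new state $(O(\theta^{-1/2}),O(\theta^{1/2}),O(\theta^{-1}))$.

**(e)** Applying the projections $V_j$, from the newest back through the given sweep, takes each added gradient to $\varrho F+U$ with $\varrho=O(1)$ and $U\in\mathcal U$. For $F'$, we have $\varrho=O(1/K)$.

*Proof.* Indices in this proof are counted from the step along $w_p$.

**Step 1: the gradient differences.** Let $\phi$ be the linear functional on $\mathcal G$ with $\phi(F)=1$ and kernel $\mathcal S$. Define

$$\phi_1=1+\varsigma\sqrt\theta,\qquad\phi_2=\phi_1-2K\varsigma\sqrt\theta,\qquad\phi_{l+1}=\phi_l+(-K)^l\sqrt\theta\quad(2\le l<p).$$

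Then $\phi_i=1+[i=p]/K+O(K^{-2})$.

Choose a $|\cdot|$-orthogonal basis $n_1,\ldots,n_p$ of $\mathcal G_0$, with equal norms, such that

$$F=\frac{\sum_i\phi_in_i}{\sum_i\phi_i^2}.\tag{B.4}$$

Then $\phi(n_i)=\phi_i$ and $|n_i|\asymp1$. By rotating $\mathcal S_0$ and rescaling $\xi$ by a positive factor, arrange that $n_1=\phi_1F+\xi$.

Put $n_0=G$, $\Delta_l=n_{l+1}-n_l$, and

$$\tilde\eta_1=\Delta_1+2K\Delta_0,\qquad\tilde\eta_2=\Delta_2+K\Delta_1+(2-\varsigma)K^2\Delta_0,\qquad\tilde\eta_l=\Delta_l+K\Delta_{l-1}\quad(3\le l<p).$$

Each $\tilde\eta_l$ lies in $\mathcal S$, because $\phi$ vanishes on it.

Let $u_2,\ldots,u_{p+1}$ be an orthonormal basis of $\mathcal U$. For a parameter $u\in\mathcal U$ with $\|u\|\le\Theta/K$, define a linear map $J:\mathcal G\to\mathcal U$ by

$$JG=0,\qquad Jb_p=u,\qquad Jc_j=\Lambda(u_j-u_{j+1}).$$

Thus $\|Js\|\asymp\Theta|s|$ on $\mathcal S_0$. Write $\hat x=x+Jx$. The gradient difference of step $l<p$ is $\hat\eta_l$, where

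$$\eta_0=\Delta_0,\qquad\eta_l=\tau_l\tilde\eta_l-[l=1]\Delta_0,$$

and $\tau_l$ is chosen so that $\langle\hat\eta_l,d_l\rangle=1$.

**Step 2: estimates for these steps.** Let $N_i=A_0n_i$. We prove by induction on $1\le l\le p$ that

$$A_l\hat\eta_j=\sqrt\theta\,(\mathbf e_j+O(1/K))\quad(j<l),\qquad A_l\hat n_i=N_i+O(K^{-2})\quad(i\ge l),\tag{B.5}$$

and that the preceding $\tau_j$ are $1+O(K^{-2})$. For $l=1$, the errors are zero.

First, $\gamma_l\le1$. For $l\le2$, this follows from $|\phi(\eta_{l-1})|=\sqrt\theta$. For $l>2$, it follows from $\|J\eta_{l-1}\|\ge\Theta$.

For $x\in\mathcal G$, we have $V_0\cdots V_{l-1}\hat x=\hat r$ with $r\in\mathcal G_0$. Here $A_0r$ is the part of $A_l\hat x$ indexed before step $0$, and

$$q_l\hat x=Jr+\phi(r)q_0F=O(\Theta|r|).\tag{B.6}$$

Hence the second term of (B.1) contributes only $O(\Theta^2)\|A_l\hat x\|$ to $\langle\hat x,d_l\rangle$.

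Inverting the triangular system gives $\Delta_j=\sum_{i\le j}O(K^{j-i})\eta_i$. Since $K^{p-1}\sqrt\theta=1/K$,

$$A_lg_l=N_l+\sum_{0\le j<l}O(1/K)\mathbf e_j+O(K^{-2}).$$

Taking inner products with (B.5) yields

$$\langle\hat\eta_j,d_l\rangle=O(\sqrt\theta/K)\quad(j<l),\qquad\langle\hat n_i,d_l\rangle=-[i\le l]+O(K^{-2}).\tag{B.7}$$

For $l<p$, it follows that $\tau_l=1+O(K^{-2})$ and $A_l\hat\eta_l=O(1)$. Now (B.2) closes the induction.

The same recurrence shows, for $U\in\mathcal U$, that

$$|\langle U,d_l\rangle|+\|A_lU\|=O(\Theta\|U\|),\qquad q_lU=U+O(\Theta^2\|U\|).\tag{B.8}$$

For $x^\circ\perp\mathcal U$, the vector $A_0x^\circ$ is orthogonal to every $A_l\hat z$ with $z\in\mathcal G$. The recurrence therefore gives

$$\langle x^\circ,d_l\rangle=O(\Lambda^2|\pi|).\tag{B.9}$$

These estimates prove (b).

**Step 3: the leading step.** By (B.4), (B.7) and (B.8),

$$\langle b_p,d_l\rangle=1-\frac lp+O(1/K)\quad(l<p),\qquad\langle b_p,d_p\rangle=\frac1{pK}+O(K^{-2}).\tag{B.10}$$

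If $s=\sum t_in_i\in\mathcal S_0$, then $\sum t_i\phi_i=0$. Thus $\langle s,d_p\rangle=O(|s|/K)$. Set $b_1'=\beta b^*$ with $\beta=1/\langle b^*,d_p\rangle$. This proves the assertions in (a) about $b_1'$ and $\bar w_1'$.

Suppose $x\in\mathcal G$ has coefficients $O(M)$ in the basis $n_0,\ldots,n_p$, and $\langle\hat x,d_p\rangle=O(M/K^2)$. We claim that

$$A_p\hat x=\varsigma\phi(x)\mathbf e_0+O(M/K^2).\tag{B.11}$$

Indeed, write $x=tn_p+\sum\alpha_j\eta_j$. Then $\sqrt\theta\alpha_j=O(MK^{-1-j})$, and (B.7) gives $t=O(M/K^2)$. The claim follows from (B.5) and

$$\phi(x)=t\phi_p+\varsigma\sqrt\theta(\alpha_0-\alpha_1).$$

Apply (B.11) to $n_p+b_1'$ with $M=K$. By (B.8), the next gradient $g_2^*=g_p+\hat b_1'-Jb_1'$ satisfies

$$A_pg_2^*=\varsigma\mathbf e_0+O(1/K).$$

By (B.6) and (B.8), the $\mathcal U$-component of $q_pg_2^*$ is $T(u)=-\beta u+O(\Theta/K)$. Its other component is $O(\Lambda/K)$.

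The continuous map $u\mapsto u+(T(u)-\Lambda u_2)/\beta$ has values of norm $O(\Theta/K^2)$. It therefore maps the ball of radius $\Theta/K$ into itself. By Brouwer's theorem, we can fix $u$ with $T(u)=\Lambda u_2$.

**Step 4: the rest of the sweep.** Put $g_{j+1}^*=g_j^*+V_pc_j$ for $2\le j\le p$, where $V_pc_j=c_j+O(\sqrt\theta)b^*$. Applying (B.11) with $M=\sqrt\theta$, and using (B.6) and (B.8), gives

$$A_pV_pc_j=O(\sqrt\theta/K^2),\qquad q_pg_j^*=\Lambda(u_j+O(1/K)).\tag{B.12}$$

For any scaling $\gamma\asymp\theta^{-2}$, the Gram matrix of the $g_j^*$ for (B.1) is consequently $\gamma\Lambda^2(I+O(1/K))$.

Let $g_2'=g_2^*$. Having obtained the direction $w_j'$ at $g_j'$, let $g_{j+1}'$ be the point of the affine hull of $g_2^*,\ldots,g_{j+1}^*$ orthogonal to $w_2',\ldots,w_j'$.

To compute the value of $x$ on $w_j'$, subtract $\sum_{i<j}\langle x,w_i'\rangle b_i'$ and use this Gram matrix. Induction gives

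$$\langle g_i^*,w_j'\rangle=-[i\le j]+O(1/K).$$

So $g_{j+1}'$ exists, and its affine coefficients differ from those of $g_{j+1}^*$ by $O(1/K)$. In particular, the scalings are indeed $\asymp\theta^{-2}$.

Set $b_j'=g_{j+1}'-g_j'$, $G'=g_p'$ and $F'=g_{p+1}'$. Lemma B.1(b) and (B.12) show that this is a sweep, with $AF'=\varsigma\mathbf e_0+O(1/K)$. Together with (B.6), they also prove (a) and (e).

The form in (c) follows by summing the $\eta_l$, since $\Delta_0=\varsigma\sqrt\theta G+\phi_1b_p+\xi$. For $j\le l-2$ and $l\le p$, (B.7) gives

$$\langle g_l,d_j\rangle=\sum_{j<i<l}\langle\hat\eta_i,d_j\rangle\ge K/2.$$

By (B.10), adding $b_1'$ increases every value on $d_0,\ldots,d_{p-1}$ by $\asymp K$. The other $b_j'$ change these values by $O(\sqrt\theta)$. This proves (c).

**Step 5: the states.** For a vector $x$, let $z=V_px$ and

$$\zeta=\max_j\big(|\langle q_pz,q_pg_j^*\rangle|/\Lambda^2+|\langle A_pz,A_pg_j^*\rangle|/K\big).$$

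Step 4 gives $\langle x,w_j'\rangle=O(\zeta)$ for $j\ge2$. The definition of the state and (B.12) then give

$$a'=\frac{\langle A_pz,AF'\rangle}{\|AF'\|^2}+O(\zeta\sqrt\theta/K^2),$$

$$s'=\langle x,d_p\rangle b_1'+O(\theta^{3/2})(\zeta+|a'|),\qquad\pi'=O(\zeta+|a'|).$$

We use $\|b_1'\|=O(K\theta)$, $A_pb_1'=O(1)$ and $q_pb_1'=O(\Theta)$ in three cases.

- For $x=\hat\eta_j$, (B.5)–(B.7) give $\zeta=O(1/K)$ and $a'=\sqrt\theta(\varsigma[j=0]+O(1/K))$.
- For $x=x^\circ\perp\mathcal U$, use (B.9). The component of $q_pg_j^*$ orthogonal to $\mathcal U$ is $O(1/K)q_0F$. Hence $\zeta=O(|\pi|/K)$ and $a'=O(\sqrt\theta|\pi|/K)$.
- For a unit vector of $\mathcal U$, (B.8) gives $\zeta=O(1/\theta)$ and $A_pz=O(\Theta)$.

Since $G=G'-\sum_{j<p}b_j'-\sum_{j<p}\hat\eta_j$, part (d) follows by linearity. ∎

### B.4 Repeating the period

We construct sweeps $1,\ldots,n$, where $n=\lfloor1/(K^2\theta)\rfloor$. Let $x^{(t)}$ be the last iterate of sweep $t$.

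**The first period.** Take $\varsigma=1$, $b^*=b_p$, any admissible basis, and leading weight $\|b_1'\|^2/\theta^2\asymp K^2$. We call this leading step the *long step*. Its projection onto $\mathcal S$ has norm $\asymp K/\theta$. The projections of all earlier steps have total norm $O(1/\theta)$.

At sweep $1$, define

$$R=G,\qquad\sigma=1/\|\bar w_p\|\asymp\theta^{3/2},\qquad v_1=\sigma\bar w_p,\qquad r=pK\sigma/\theta^2 .$$

Complete $v_1$ to an orthonormal basis $v_1,v_2,z_2,\ldots,z_{p-1}$ of $\mathcal S$. Choose $z_2$ along the component of $\bar w_1$ orthogonal to $v_1$. This component has norm $\asymp\|\bar w_1\|$, because $b_1\perp v_1$ and $\langle b_1,w_1\rangle=1$.

Put $v_{t+2}=-v_t$ and $Q_t=\sum_{i<t}v_i$. The points $Q_t$ circle a unit square. Let $\Pi$ project onto the span of the $z_j$.

**Later periods.** At every sweep $t\ge1$, we maintain

$$\begin{gathered}\sigma\bar w_p=v_t+O(1/K),\qquad\bar x^{(t)}-\bar x^{(1)}=r(Q_t+O(1/K)),\\ a(R)=1+O(\sqrt\theta),\qquad s(R)=-pK\sigma(Q_t+O(1/K)),\qquad\pi(R)=O(1/K).\end{gathered}\tag{B.13}$$

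We make the following choices at sweep $t$.

1. Take $\varsigma=1$ if $a(R)\ge1$, and $\varsigma=-1$ otherwise.
2. Take $b^*$ proportional to $s(R)+pK\sigma Q_{t+1}$.
3. Put $w=v_{t+1}-\Pi\big((\bar x^{(t)}-\bar x^{(1)})/r+\sigma\bar w_p\big)+\lambda v_t$, with $\lambda$ chosen so that $w\perp b^*$. Take $(c_2,\ldots,c_p)$ in $\mathcal S_0$, within $O(\sigma/K)$ of $\sigma(z_2,\ldots,z_{p-1},v_{t+1})$, with $\langle c_j,w\rangle=\sigma[j=p]$.
4. Choose the leading weight so that, after the leading step, $\bar x-\bar x^{(1)}$ has the same $v_t$-coordinate as $rQ_{t+1}$. This weight is $(1+O(1/K))(pK\sigma/\theta)^2\asymp K^2\theta$.

From sweep $2$ onwards, the $b_j$ are nearly orthogonal. The constants in Proposition B.2 are therefore uniform, and they do not depend on the constants in (B.13).

To verify (B.13), it remains to show that inherited errors do not accumulate. In the following statements we disregard products of two errors and the $O(1/K)$ errors introduced by the proposition.

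- Choice 3 gives $\sigma\bar w_p'=w$, whose $v_{t+1}$-coordinate is one.
- Choice 2 then replaces the error $e$ in $s(R)/(pK\sigma)$ by $\langle e,v_t\rangle v_t$. Two consecutive projections remove it.
- Nonleading steps move $\bar x$ by $O(r/K)$ per period. Choice 4 resets each coordinate in the plane every two periods. Choice 3 removes the remaining position error in two periods.

Finally, choice 1 and part (d) maintain the bounds on $a(R)$ and $\pi(R)$.

At sweeps $0$ and $1$, take $\xi\propto\sum_{j<p}b_j/\|b_j\|$. At later sweeps, multiply the term $j=2$ by a sufficiently large fixed constant. Since $b_2/\sigma=z_2+O(1/K)$, the cosine between $\xi$ and the projected long step is then bounded below by a positive constant.

**The end of the episode.** At sweep $n$, give $w_p$ weight $\theta$. Take the next gradient to be $F/(1-\vartheta)$, where $\vartheta=\sqrt\theta/K^2$. Call its direction $d_*$ and give it weight one. The scaling here is at most $K^4$. Lemma B.1(b) and (B.1) give

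$$\langle G,d_*\rangle=-1,\qquad\bar d_*=\vartheta\bar w_p,\qquad\langle x^\circ,d_*\rangle=O(\theta|\pi|).\tag{B.14}$$

In particular, $\|\bar d_*\|\asymp1/(K^2\theta)$. The episode has $P\asymp n$ steps.

### B.5 Essential lemmas

**Lemma B.3.** Let $x$ lie in the span constructed up to sweep $t\ge1$, with state $(a,s,\pi)$. There are

$$a_*=a+O(\sqrt\theta)(|a|+|\pi|),\qquad s_*=s+apK\sigma Q_t+O(\sigma)(|a|+|\pi|)\in\mathcal S$$

such that every direction $d$ in the $i$th following period satisfies

$$\langle x,d\rangle=\langle a_*R+s_*,d\rangle+O\big(2^{-i}(|\pi|+|a|/K)\big).$$

*Proof.* By (B.13), we can write $x$ as a multiple of $R$, a vector of $\mathcal S$, and a remainder with state $(0,0,\pi_0)$. Here $\pi_0=O(|\pi|+|a|/K)$.

Repeat this decomposition for the remainder at each later sweep. By Proposition B.2(d), the coefficient of $R$ changes by $O(\sqrt\theta|\pi_i|)$, the part in $\mathcal S$ changes by $O(\sigma|\pi_i|)$, and $|\pi_{i+1}|\le|\pi_i|/2$.

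Sum these geometric series. The conclusion follows from part (b), $\|\bar d\|=O(1/\sigma)$ and $\langle R,d\rangle=O(K)$. ∎

Put $\mathcal N(x)=|a|+\sqrt\theta|\pi|+\|s\|/\theta$. After sweep $1$, the total weight is $O(1)$ and $\bar x$ stays in a set of diameter $O(K/\sqrt\theta)$. Thus Lemma B.3 and (B.14) give, for steps following sweep $t$,

$$\langle x,d_j\rangle=O(\mathcal N(x)/\sqrt\theta),\qquad\langle x,d_*\rangle=O(\mathcal N(x)),$$

$$|\langle x,x_l-x_k\rangle|\le K^C\mathcal N(x)(\Sigma_{kl}+\sqrt\theta).$$

The space constructed up to sweep $0$ has dimension $O(1)$, and its unit vectors have $\mathcal N=O(1/\theta)$ at sweep $1$. The $pn$ basis vectors of the spaces $\mathcal U$ have $\mathcal N=O(\theta^{-1/2})$, and part (d) bounds their values in their own period. Summing squares over this orthonormal basis gives

$$\|d_j\|=O(\theta^{-3/2}),\qquad\|d_*\|=O(1/\theta),\qquad\|x_l-x_k\|^2\le K^C\theta^{-2}\Sigma_{kl}.\tag{B.15}$$

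These bounds extend to the $O(1)$ steps before $x^{(1)}$. Indeed, those up to the long step have $\|d_j\|=O(1/\theta)$ and weight at most $K^C$. The others have $\|d_j\|=O(\theta^{-3/2})$ and weight $\theta$.

**Lemma B.4.** Clipping is never active.

*Proof.* In Section B.2, this follows from Lemma B.1(a). The same holds whenever the memory still contains the pair preceding sweep $0$.

Otherwise, the memory contains at least $m/(2p)-2$ complete periods. Put $Y=V_{k-m}\cdots V_{k-1}$, and let $\tilde H$ be formed from the discarded pairs with scaling $\gamma_k$. Then

$$H_k^\infty-H_k=Y^\top(\tilde H-\gamma_kI)Y.$$

Throughout the construction, $\|A_jg_j\|$ and $\|g_j\|$ are at most $K^C$. Also $A_jg_{j+1}=A_{j+1}g_{j+1}$. Summing (B.2) and using (B.15) bounds every $\|A_j\|$ by an absolute power of $1/\theta$.

Every product of consecutive $V_j$ has the form $x\mapsto x-\sum\alpha_jy_j$, with $\sqrt{\delta_j}\alpha_j$ a coordinate of $Ax$. Hence these products and $\tilde H$ are also bounded by an absolute power of $1/\theta$.

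By Proposition B.2(e), $Yg_k=r_0+U$. Here $U$ is orthogonal to all discarded pairs, and

$$\|r_0\|\le O(1/K)^{m/(2p)-4}\theta^{-C}.$$

The matrix $\tilde H-\gamma_kI$ annihilates $U$. Moreover, $\langle g_k,H_k^\infty g_k\rangle$ is bounded below by a positive constant. Since $m\ge C_1p^2$ and $\theta=K^{-2p}$, a sufficiently large absolute $C_1$ gives $\|d_k-d_k^\infty\|<\theta^{20}$. ∎

**Lemma B.5.** The episode satisfies the following with $\Gamma=K^C$.

(E1) For $1\le k<l\le P$, $-\langle g_k,x_l-x_k\rangle\ge\Sigma_{kl}/3$ and $\langle g_k,d_*\rangle\le-1/2$. The values of $g_0$ are $-1,-1,0,\ldots,0$.

(E2) For $k<l<P$, $\langle g_l,x_l-x_k\rangle\ge0$.

(E3) $\|g_l-g_k\|^2\le\Gamma\Sigma_{kl}$ and $\|x_l-x_k\|^2\le\Gamma\theta^{-2}\Sigma_{kl}$. Also, $\|g_k\|$, $\Sigma_{0P}$ and $\theta\|d_*\|$ are at most $\Gamma$.

(E4) There are orthonormal $\chi,z$, with $z$ orthogonal to the opening, such that

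$$\langle\chi,g_k\rangle\ge1/\Gamma,\qquad|\langle\chi,x_l-x_k\rangle|\le\Gamma,\qquad|\langle\chi,d_*\rangle|\le\Gamma,\qquad\langle z,d_*\rangle\ge1/(\Gamma\theta).$$

*Proof.* **(E1).** First let $g_k$ come after the long step. By conjugacy within a sweep and Proposition B.2(b), its values are $-1+O(1/K)$ up to and including the next leading step.

If that step belongs to sweep $t+1$, Lemma B.3 and (B.13) give the value

$$-1-\langle Q_{t'}-Q_t,v_{t'}\rangle+O(1/K)$$

on the leading direction of sweep $t'+1$. Up to $O(1/K)$, these values repeat the pattern $-1,-1,0,0$. The leading weights are nearly equal and $\asymp K^2\theta$. The other steps contribute $O(K\theta)$ per period. The value on $d_*$ is $-1+O(1/K)$ by (B.14). This proves (E1) for these gradients.

For an earlier $g_k$ with $k\ge1$, use (B.3) and parts (a) and (b). Through the long step, its values are $-1+O(1/K)$, with one exception. A gradient preceding $G$ of sweep $0$ may have values $O(1)$ on the $p$ steps of weight $\theta$, which are negligible against its own weight.

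At sweep $1$, the state of $g_k$ is $(1+O(1/K),O(K\theta),O(1))$. By Lemma B.3, every partial sum of $\langle g_k,s_j\rangle$ after the long step is $O(K)$. The long step, of weight $\asymp K^2$, dominates these sums. Again (B.14) gives value $-1+O(1/K)$ on $d_*$.

The assertion about $g_0$ holds because all pairs from index $3$ onwards are orthogonal to $e_0$.

**(E2).** Fix $k$. At each sweep with $x^{(t)}$ not preceding $x_k$, put

$$B_t=\langle G,x^{(t)}-x_k\rangle.$$

For a gradient $g_l$ in the following period, Proposition B.2(c) gives

$$\langle g_l,x_l-x_k\rangle\ge(1+O(\sqrt\theta))B_t+W\langle\xi+\xi_1+O(1)b_p,\ x^{(t)}-x_k\rangle .\tag{B.16}$$

For $B_{t+1}$, the first coefficient is one and $W\asymp K^2$. Part (c) also settles all pairs within one period, so the first $B_t$ is nonnegative. The final gradient is covered as a positive multiple of $F'$.

If $x_k$ is in sweep $t$, the last inner product in (B.16) is nonnegative. This is because $\xi+\xi_1$ has positive coefficients in $b_1,\ldots,b_{p-1}$. The same holds at sweep $0$ for every earlier $x_k$: the only earlier direction not orthogonal to $\mathcal S$ has value $K$ for $b_1$ and zero for the other $b_j$.

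If $x_k$ precedes the long step, that step dominates $\bar x^{(t)}-\bar x_k$ for every $t\ge1$. Our choice of $\xi$ makes the inner product positive.

Otherwise, $\bar x_k$ is within $O(r/K)$ of a corner of the square. At subsequent sweeps, the inner product is a positive multiple, $\asymp r\theta$, of

$$\langle v_{t-1},\bar x^{(t)}-\bar x_k\rangle/r+O(1/K).$$

These numbers repeat the pattern $1,1,0,0$ up to $O(1/K)$. The positive terms come first and dominate the errors. Induction in (B.16) proves (E2).

**(E3).** By part (c), each period changes $G$ by $O(K^2\theta)$ in $\mathcal S$ and by $O(K^2\Theta)$ in its own space $\mathcal U$. These latter spaces are mutually orthogonal. Within a period, gradients differ by at most $K^C\sqrt\theta$. Since $n\theta\le1$, the gradient bounds follow. The initial weights lie between $K^{-2}$ and $K^C$, and the remaining bounds are (B.15).

**(E4).** Take $z=\bar d_*/\|\bar d_*\|$ and

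$$\chi\propto e_0+2e_1+e_2+\cdots+e_{m+2}+2e_{m+3}.$$

The projection of any gradient onto $\operatorname{span}(e_j)$ is some $e_j$, or $e_1-e_0$, or a multiple at least one of $e_{m+3}-e_{m+2}$. This proves the lower bound for $\chi$. The upper bounds follow from the proof of (E1), since $\chi$ is a bounded combination of opening gradients. ∎

### B.6 Main proof of Theorem 3.2

**Joining episodes.** Increase $\delta_0$ to $D=\Gamma^5$. This changes no direction and preserves (E2). Let $\mathcal E$ be the span of the episode. In the Hilbert sum of copies $\mathcal E_t$, $t\ge0$, put

$$\varepsilon=2\Gamma^2\theta,\qquad\rho=1-\varepsilon^2\Gamma^3,\qquad Z_t=-\varepsilon\sum_{i\ge1,\ i\text{ odd}}\rho^iz_{t+i}.$$

Then $\|Z_t\|^2\le\Gamma^{-3}$, and $\varepsilon\le\Gamma^{-3}$ because $p$ is large.

Define an isometry $I_t$ by copying $\chi^\perp$ into $\mathcal E_t$ and setting

$$I_t\chi=(1-\|Z_t\|^2)^{1/2}\chi_t+Z_t.$$

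For $i\ge1$,

$$\rho^{-i}\langle I_tx,I_{t+i}y\rangle=\begin{cases}-\varepsilon\langle\chi,x\rangle\langle z,y\rangle,&i\text{ odd},\\ \|Z_t\|^2\langle\chi,x\rangle\langle\chi,y\rangle,&i\text{ even}.\end{cases}\tag{B.17}$$

Episode $t$ uses gradients $\rho^tI_tg_j$ and weights $\rho^{2t}\delta_j$. Its opening is orthogonal to all stored pairs of episode $t-1$, by (B.17) and (E4).

The formulas for the opening therefore apply. For $t\ge1$, its first two directions acquire the additional term $\rho^{1-t}I_{t-1}d_*$, which cancels in $d_2=d_1-d_0$. These two pairs leave the memory before the opening ends. All subsequent directions are $\rho^{-t}I_td_j$, so the concatenation is a run.

From now on, $k<l$ are indices of this run. We claim that

$$\begin{gathered}-\langle g_k,x_l-x_k\rangle\ge\tfrac13\Sigma_{kl},\qquad\langle g_l,x_l-x_k\rangle\ge-\tfrac16\Sigma_{kl},\\ \|g_l-g_k\|^2+\theta^2\|x_l-x_k\|^2\le K^C\Sigma_{kl}.\end{gathered}\tag{B.18}$$

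Write $x_l-x_k=\sum_t\rho^tI_tX_t$. Each $X_t$ is a displacement within the original episode, with the increased first weight, plus a multiple of $d_*$. That multiple lies in $[0,D+1]$ and comes from the first two steps of episode $t+1$.

**First inequality.** Let $k$ be in episode $t$. If the range contains no first step of an episode, use (E1). Otherwise, let $W_i=\rho^{2(t+i)}D$ be the weight of the first step of episode $t+i$.

By (B.17) and (E4), each such step with even $i\ge2$ contributes at least $(2-o(1))W_i$ to $-\langle g_k,x_l-x_k\rangle$. If $k$ is the first index of its episode, its own step contributes $W_0$. If not, the step with $i=1$ contributes at least $W_1/2$, by (E1).

By (E1), (E3), (E4) and (B.17), the remaining contributions sum to at least $-O(1/\Gamma)\sum W_i$. Here the sum is over the first steps in the range. Also $\Sigma_{kl}=(1+o(1))\sum W_i$. Since the $W_i$ decrease, the total is at least $(1/2-o(1))\Sigma_{kl}$.

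**Second inequality.** The term $X_t$ from the episode containing $l$ contributes nonnegatively, by (E2). Each earlier term contributes at most $\Gamma^{-2}\rho^{2t}|\langle\chi,X_t\rangle|$ in absolute value. Each episode ends with a step of weight $\rho^{2t}$, so (E4) bounds the sum by $O(1/\Gamma)\Sigma_{kl}$.

**Third inequality.** Within one episode, use (E3). Across episodes, the final steps give $\sum\rho^{2t}=O(\Sigma_{kl})$, with the sum over the consecutive indices $t$ involved. This bounds the gradient difference. Furthermore,

$$\|x_l-x_k\|^2\le2\sum_t\rho^{2t}\|X_t\|^2+2\Big(\sum_t\rho^t|\langle\chi,X_t\rangle|\Big)^2.$$

Now use $\|X_t\|\le K^C/\theta$, $|\langle\chi,X_t\rangle|\le K^C$, and

$$\Big(\sum\rho^t\Big)^2\le\frac2{1-\rho}\sum\rho^{2t}\le\theta^{-2}\sum\rho^{2t}.$$

This proves (B.18).

**Interpolation.** Set $f_k=\frac14\sum_{j\ge k}\delta_j$. By (B.18), the iterates converge to a point $x_\infty$. Put $g_\infty=0$ and $f_\infty=0$.

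For all $k<l\le\infty$, the left side of (3) is at least $\Sigma_{kl}/12$ in either order. In particular, $\langle g_l-g_k,x_l-x_k\rangle\ge0$. Thus (3) holds with

$$L=24K^C,\qquad\mu=\theta^2/(24K^C).$$

Apply the interpolation theorem to the indices $0,\ldots,N+1,\infty$, in the finite-dimensional span of their points and gradients.

To obtain a $C^\infty$ function, convolve the interpolant with a mollifier of small radius. Restore the prescribed values and gradients by affine corrections multiplied by fixed, disjointly supported bump functions. Their Hessians tend to zero with the radius, so the constants $\mu/2$ and $2L$ remain valid.

Algorithm 1 with exact line search reproduces the run, since line minimizers are unique. Each step satisfies $f_{k+1}=f_k+\frac14\langle g_k,s_k\rangle$, and hence the strong Wolfe conditions for $c_1\le1/4$. Moreover, $f^*=0$ and

$$f_k/f_0\ge\rho^{2(k/P+1)}\ge\tfrac12\exp(-kK^C\theta^3)=\tfrac12\exp(-kK^{-6p+C}).$$

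The condition number is at most $K^{4p+C}$. Given $m$, take the largest odd $p$ with $C_1p^2\le m$. Given $\kappa$, take $K=\kappa^{1/(4p+C)}$. Then

$$K^{-6p+C}\le\kappa^{-3/2+C'/\sqrt m}$$

for an absolute constant $C'$, which proves Theorem 3.2. ∎
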